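\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\mA}{\mathfrak{A}}
\newcommand{\mB}{\mathfrak{B}}
\newcommand{\mC}{\mathfrak{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\valm}{\mathbb{V}^{\flat}}
\newcommand{\valp}{\mathbb{V}^{\sharp}}
\newcommand{\Vm}{V^{\flat}}
\newcommand{\Vp}{V^{\sharp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.}\ }
\newcommand{\bo}{\hfill$\Box$\medskip}

\begin{document}

\title{\Large On necessary and sufficient conditions in uniform Tauberian theorems for dynamic games}
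\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-person zero-sum dynamic games whose running cost is averaged with a probability density. For two arbitrary families of densities, we determine when uniform convergence of the values along the first family forces, in every game with saddle point, uniform convergence to the same limit along the second. We also find the exact worst-case error and a game that attains it.

The criterion becomes explicit when the first family is stable under time shifts: the densities of the second family must be approximable by splices of pieces of the first. In particular, for a patient self-similar family the uniform Abel theorem holds if and only if the family is flat in the mean. Otherwise the long-time-average values can fail to converge even at a fixed state.
\end{abstract}

The Ces\`aro and Abel means of a bounded function converge or diverge together. For optimal values this remains true if convergence is uniform in the initial state. This was shown in \cite{LS} for dynamic programming, in \cite{OV} for optimal control, in \cite{Z16} for stochastic games, and in \cite{KhSb,KhDGA} for general dynamic games.

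These two means correspond to the densities $\varpi_\lambda=\lambda 1_{[0,1/\lambda]}$ and $\pi_\lambda(t)=\lambda e^{-\lambda t}$. Other densities were studied for one player in \cite{MS,Ren}. For games with saddle point, Khlopin \cite{Kh15} proved two theorems. His Abel theorem transfers uniform convergence to $\varpi_\lambda$ from a self-similar family $\varrho_\lambda$ such that $\varrho_\lambda(0)=\lambda$ and $\ln\varrho_\lambda$ has small variation near zero. His Tauber theorem transfers it from $\varpi_\lambda$ to families whose logarithms have bounded variation.

Both theorems have since been extended. In \cite[Theorem 6]{Kh20}, the first family has to be pointwise almost constant near zero, with convergent values for its shifts, and the second has to satisfy a bound on its variation. In discrete time, Ziliotto \cite[Theorem 1.8]{Z18} passed from Ces\`aro means to weights that are close to step functions with a bounded number of steps. He also showed that one cannot pass to all decreasing weights. The conditions in these theorems are sufficient ones.

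We give three results with conditions that are also necessary. Theorem~\ref{T1} treats two arbitrary families and identifies the exact worst-case error. It says that every uniform Tauberian theorem valid for all games follows from three rules for comparing weights. Theorem~\ref{T2} turns this into an approximation condition when the first family is stable under shifts. Theorem~\ref{T3} replaces the normalization and flatness hypotheses of \cite[Theorem 1]{Kh15} by the weakest possible one.

The sufficiency arguments chain Bellman's principle over consecutive intervals, as in \cite{Kh15,Kh20,Z18}. The main new tool is Proposition~\ref{P1}, which describes all functions that arise as the largest difference between two weighted values of a game. The idea of recovering a game from inequalities goes back to the minimax representations of \cite{Ev,Kol,AGH}.

\section{Dynamic system and strategies}

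We use the framework of \cite{Kh15}. Let $\Omega$ be a nonempty set of states, $\KK$ a set of processes $z:\Rp\to\Omega$, and $g:\Omega\to[0,1]$ a running cost such that $g\circ z$ is Borel for all $z\in\KK$. Put $\Gamma(\omega)=\{z\in\KK: z(0)=\omega\}$.

If $z'(\tau)=z''(0)$, then $z'\diamond_\tau z''$ equals $z'(t)$ for $t<\tau$ and $z''(t-\tau)$ for $t\geq\tau$. For $A',A''\subset\KK$, the set $A'\diamond_\tau A''$ consists of all such concatenations with $z'\in A'$, $z''\in A''$.

Strategies are subsets of $\KK$. A \emph{game} consists of $\Omega,\KK,g$ and two nonempty families of strategies, $\mA$ for the maximizer and $\mB$ for the minimizer, with the following properties:
\begin{description}
\item[$(p)$] every strategy meets every $\Gamma(\omega)$;
\item[$(\omega)$] each family is closed under \emph{gluing}: if it contains $A^\omega$ for all $\omega\in\Omega$, it contains $\bigcup_\omega\big(A^\omega\cap\Gamma(\omega)\big)$;
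\item[$(\diamond)$] each family is closed under $\diamond_\tau$ for all $\tau>0$;
\item[$(s)$] $A\cap B\cap\Gamma(\omega)\neq\varnothing$ for all $A\in\mA$, $B\in\mB$, $\omega\in\Omega$.
\end{description}

\section{Lower and upper values}

For a bounded payoff $c:\KK\to\mathbb{R}$, put
$$\valm[c](\omega)=\sup_{A\in\mA}\ \inf_{z\in A\cap\Gamma(\omega)}c(z),\qquad
\valp[c](\omega)=\inf_{B\in\mB}\ \sup_{z\in B\cap\Gamma(\omega)}c(z).$$
Both maps are monotone and positively homogeneous, and they commute with adding constants. By $(s)$, $\valm\leq\valp$.

Let $\LL$ be the cone of nonnegative elements of $L_1(\Rp)$. We call them \emph{weights}. We write $\|\cdot\|$ for the $L_1$-norm, $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and $S_T\alpha=\alpha(T+\cdot)$. For $\alpha\in\LL$ and $T>0$, define
\begin{gather*}
c[\alpha](z)=\int_0^\infty\alpha(t)g(z(t))\,dt,\qquad
\Vm[\alpha]=\valm\big[c[\alpha]\big],\quad \Vp[\alpha]=\valp\big[c[\alpha]\big],\\
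c_T[\alpha](z)=\int_0^T\alpha(t)g(z(t))\,dt+\Vp[S_T\alpha](z(T)),\\
\gap(\alpha,T)=\big\|\valp\big[c_T[\alpha]\big]-\valm\big[c_T[\alpha]\big]\big\|_\infty .
\end{gather*}

\begin{definition}
A game is a \emph{game with saddle point} if $\gap(\alpha,T)=0$ for all $\alpha\in\LL$ and $T>0$.
\end{definition}

This is the exact form of the assumption of \cite[Corollary 1]{Kh15}. We have $|c_T[\alpha]-c[\alpha]|\leq\|S_T\alpha\|\to0$ as $T\to\infty$. Hence $\Vm[\alpha]=\Vp[\alpha]$ in such a game, and we write $V[\alpha]$ for this function.

\section{On families of densities}

A \emph{density} is a weight $\varrho$ with $\|\varrho\|=1$. Put $\bar\varrho(T)=\int_T^\infty\varrho\,dt$. For $r\in(0,1)$, let $q[\varrho](r)$ be the least $T$ with $\bar\varrho(T)=1-r$. For $T\geq0$, the concatenation of two densities is the density
$$(\varrho\diamond_T\sigma)(t)=\begin{cases}\varrho(t),&t<T,\\ \bar\varrho(T)\,\sigma(t-T),&t\geq T.\end{cases}$$
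The distance between $\varrho\diamond_T\sigma$ and $\varrho'\diamond_T\sigma$ equals $\int_0^T|\varrho-\varrho'|\,dt+|\bar\varrho(T)-\bar\varrho'(T)|$. Therefore
\begin{equation}\label{swap}
\|\varrho\diamond_T\sigma-\varrho'\diamond_T\sigma\|\leq\min\Big\{\|\varrho-\varrho'\|,\ 2\int_0^T|\varrho-\varrho'|\,dt\Big\}.
\end{equation}

Below, $(\varrho_\lambda)_{\lambda>0}$ and $(\varsigma_\mu)_{\mu>0}$ are families of densities. No regularity in the parameter is assumed.

\begin{definition}
We write $(\varrho_\lambda)\Rightarrow(\varsigma_\mu)$ if the following holds in every game with saddle point: whenever $V[\varrho_\lambda]$ converges uniformly on $\Omega$ as $\lambda\downarrow0$, the functions $V[\varsigma_\mu]$ converge uniformly to the same limit as $\mu\downarrow0$.
\end{definition}

A \emph{rate} is a function $\varkappa:(0,\infty)\to\Rp$ with $\varkappa(\lambda)\to0$ as $\lambda\downarrow0$.

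\medskip\noindent\textbf{Derivations.}
Fix $(\varrho_\lambda)$ and a rate $\varkappa$. We derive formal comparisons $\alpha\preceq_c\beta$ between weights, and call $c\geq0$ the cost. The initial comparisons are, for all $\alpha,\beta\in\LL$ and $\lambda,\lambda'>0$,
$$\alpha\preceq_c\beta\ \text{ with }c=\int_0^\infty(\alpha-\beta)^+dt,\qquad
\varrho_\lambda\preceq_c\varrho_{\lambda'}\ \text{ with }c=\varkappa(\lambda)+\varkappa(\lambda').$$
There are three rules.
\begin{itemize}
\item If $\alpha\preceq_c\eta$ and $\eta\preceq_{c'}\beta$, then $\alpha\preceq_{c+c'}\beta$.
\item If $a\alpha\preceq_cb\beta$ and $a'\alpha\preceq_{c'}b'\beta$ with numbers $a,b,a',b'\geq0$, then $(sa+s'a')\alpha\preceq_{sc+s'c'}(sb+s'b')\beta$ for all $s,s'\geq0$.
\item If $\alpha=\beta$ on $[0,T)$ and $S_T\alpha\preceq_cS_T\beta$, then $\alpha\preceq_c\beta$.
\end{itemize}
Let $D_\varkappa(\alpha,\beta)$ be the infimum of all $c$ such that $\alpha\preceq_c\beta$ is obtained in finitely many steps. For a density $\varsigma$, put
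\begin{equation}\label{Delta}
\Delta_\varkappa(\varsigma)=\lim_{\lambda\downarrow0}\max\{D_\varkappa(\varsigma,\varrho_\lambda),D_\varkappa(\varrho_\lambda,\varsigma)\}.
\end{equation}
The limit exists, because replacing $\lambda$ by $\lambda'$ changes the maximum by at most $\varkappa(\lambda)+\varkappa(\lambda')$. This definition involves no game.

\medskip\noindent\textbf{Splices.}
Times $0=t_1<\dots<t_n<t_{n+1}=\infty$ and parameters $\lambda_1,\dots,\lambda_n$ recursively define a density $\xi$ by
$$\xi(t)=\Big(1-\int_0^{t_i}\xi\,d\tau\Big)\varrho_{\lambda_i}(t-t_i),\qquad t\in[t_i,t_{i+1}).$$
We call $\xi$ a \emph{splice} with $n$ pieces. Let $\Sigma_N$ be the set of splices with at most $N$ pieces. Taking the infimum over all splices, put
$$R_\varkappa(\varsigma)=\inf_\xi\Big(\|\varsigma-\xi\|+\sum_{i}\varkappa(\lambda_i)\Big).$$

\begin{definition}
The family $(\varrho_\lambda)$ is called
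\begin{itemize}
\item \emph{patient} if $\int_0^T\varrho_\lambda\,dt\to0$ as $\lambda\downarrow0$, for each $T>0$;
\item \emph{self-similar} if for all $\lambda>0$ and $r\in(0,1)$ there is $\nu(\lambda,r)>0$ with $\varrho_\lambda=\varrho_\lambda\diamond_{q[\varrho_\lambda](r)}\varrho_{\nu(\lambda,r)}$, and $\nu(\lambda,r)\to0$ as $\lambda\downarrow0$, for each $r$;
\item \emph{shift-stable} if, for each $\lambda_0>0$,
$$\lim_{\lambda\downarrow0}\ \sup_{T>0}\ \inf_{\lambda'<\lambda_0}\|\varrho_\lambda-\varrho_\lambda\diamond_T\varrho_{\lambda'}\|=0.$$
\end{itemize}
\end{definition}

Self-similarity is the notion of \cite{Kh15}, combined with hypothesis 2 of Theorem 1 there. The families $\varpi_\lambda$ and $\pi_\lambda$ are self-similar and shift-stable. So are the normalized tails $\varrho_{1/T}=S_T\varrho/\bar\varrho(T)$ of any density with unbounded support. So are the N\"orlund densities
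\begin{equation}\label{Nor}
\varrho_{1/T}(t)=\frac{f(T-t)1_{[0,T]}(t)}{\int_0^Tf\,d\tau},
\end{equation}
where $f>0$ is locally summable and $\int_0^\infty f\,d\tau=\infty$.

Finally, put $I(\sigma,\mu,s)=\int_0^{s/\mu}|\sigma(t)-\mu|\,dt$.

\begin{definition}
The family $(\varrho_\lambda)$ is \emph{flat in the mean} if, for every sequence $\mu_k\downarrow0$,
$$\inf_{0<s<1}\ \liminf_{k\to\infty,\ \lambda\downarrow0}\ \frac{I(\varrho_\lambda,\mu_k,s)}{s}=0.$$
\end{definition}

Hypothesis 1 of \cite[Theorem 1]{Kh15} implies this. Indeed, for every $\eps>0$ it provides $r$ such that $e^{-\eps}\lambda\leq\varrho_\lambda\leq e^\eps\lambda$ on $[0,q[\varrho_\lambda](r))$ for small $\lambda$. One then takes $\lambda=\mu_k$ and $s=re^{-\eps}$. The pointwise bounds in \cite[Theorem 6]{Kh20} imply it in the same way. Flatness in the mean needs no pointwise bound, and it lets the density that serves a level $\mu_k$ depend on the accuracy.

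\section{Main results}

\begin{theorem}\label{T1}
Let $(\varrho_\lambda)$ be an arbitrary family of densities and $\varkappa$ a rate. If a game with saddle point and a function $V_*$ satisfy
\begin{equation}\label{hyp}
\|V[\varrho_\lambda]-V_*\|_\infty\leq\varkappa(\lambda)\qquad\forall\lambda>0,
\end{equation}
then every density $\varsigma$ satisfies
\begin{equation}\label{concl}
\|V[\varsigma]-V_*\|_\infty\leq\Delta_\varkappa(\varsigma).
\end{equation}
There are a game with saddle point and a function $V_*$ that satisfy \eqref{hyp} and give equality in \eqref{concl} for all $\varsigma$ at once.

Consequently, for an arbitrary family $(\varsigma_\mu)$, we have $(\varrho_\lambda)\Rightarrow(\varsigma_\mu)$ if and only if $\lim_{\mu\downarrow0}\Delta_\varkappa(\varsigma_\mu)=0$ for every rate $\varkappa$.
\end{theorem}

The quantity $\Delta_\varkappa$ is an infimum over derivations, not a closed formula. The next two criteria do not mention derivations.

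\begin{theorem}\label{T2}
Let $(\varrho_\lambda)$ be shift-stable and $(\varsigma_\mu)$ arbitrary. The following are equivalent:
\begin{enumerate}
\item[(i)] $(\varrho_\lambda)\Rightarrow(\varsigma_\mu)$;
\item[(ii)] $\lim_{\mu\downarrow0}R_\varkappa(\varsigma_\mu)=0$ for every rate $\varkappa$.
\end{enumerate}
Assume in addition that $(\varrho_\lambda)$ is patient and that
\begin{equation}\label{proper}
\lim_{T\to\infty}\sup_{\lambda\geq\lambda_0}\bar\varrho_\lambda(T)=0\quad\forall\lambda_0>0,\qquad
\lim_{\mu\downarrow0}\sup_{s\geq0}\int_s^{s+1}\varsigma_\mu\,dt=0.
\end{equation}
Then they are also equivalent to
\begin{enumerate}
\item[(iii)] $\lim_{N\to\infty}\limsup_{\mu\downarrow0}\dist(\varsigma_\mu,\Sigma_N)=0$, with the distance taken in $L_1$.
\end{enumerate}
Shift-stability is needed only for the implication from (ii) to (i).
\end{theorem}

For $\varrho_\lambda=\varpi_\lambda$, splices are step functions, and the sufficiency of (iii) is the continuous-time form of \cite[Theorem 1.8]{Z18}.

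\begin{theorem}\label{T3}
(a) Let $(\varrho_\lambda)$ be self-similar and flat in the mean. Consider any game in which, as $\lambda\downarrow0$,
\begin{enumerate}
\item $\gap\big(\varrho_\lambda,q[\varrho_\lambda](r)\big)\to0$ for each sufficiently small $r$;
\item $\Vm[\varrho_\lambda]$ and $\Vp[\varrho_\lambda]$ converge uniformly to a common limit $V_*$.
\end{enumerate}
Then $\Vm[\varpi_\mu]$ and $\Vp[\varpi_\mu]$ converge uniformly to $V_*$ as $\mu\downarrow0$.

(b) Let $(\varrho_\lambda)$ be patient and not flat in the mean. Then there is a game with saddle point in which $V[\varrho_\lambda]$ converges uniformly, while $V[\varpi_\mu](\omega)$ has no limit for some state $\omega$.
\end{theorem}

Assumptions 1 and 2 in (a) are hypotheses 3 and 4 of \cite[Theorem 1]{Kh15}. Thus (a) contains that theorem.

\begin{corollary}\label{C1}
A patient self-similar family satisfies $(\varrho_\lambda)\Rightarrow(\varpi_\mu)$ if and only if it is flat in the mean.
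\end{corollary}

\noindent\textbf{Case of a sequence of discounts.}
Let $a_n\downarrow0$ and $\varrho_\lambda=\pi_{a_n}$ with $n=\lceil1/\lambda\rceil$. Then \emph{$(\varrho_\lambda)\Rightarrow(\varpi_\mu)$ if and only if $a_{n+1}/a_n\to1$}; compare the oscillating examples in \cite{Vig}.

To see this, note that $I(\pi_{a\mu},\mu,s)=\int_0^s|ae^{-at}-1|\,dt$. If the ratios tend to $1$, we can arrange $a\to1$, and the family is flat in the mean. Otherwise, let $\mu_k$ be the geometric means of infinitely many pairs $a_n,a_{n+1}$ with $a_n/a_{n+1}\geq e^{2b}$, where $b>0$. Only values of $a$ with $|\ln a|\geq b$ then occur. The set where $|\ln a-at|<b/2$ occupies at most two thirds of any interval $[0,s]$. Hence $I/s\geq(1-e^{-b/2})/3$.

\medskip\noindent\textbf{Case of N\"orlund means.}
Let $f$ in \eqref{Nor} be regularly varying at infinity with index $a\geq-1$. The family is patient, and \emph{$(\varrho_\lambda)\Rightarrow(\varpi_\mu)$ if and only if $a>-1$}. In particular, the Abel theorem fails for harmonic means, $f(t)=1/(1+t)$.

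We use Karamata's theorem and the uniform convergence theorem \cite[Section 1.5]{BGT}. For $a>-1$ they give $T\varrho_{1/T}(Tt)\to(a+1)(1-t)^a$ uniformly on $[0,1/2]$. The choice $T=(a+1)/\mu_k$ then shows flatness in the mean. For $a=-1$, the function $\int_0^Tf\,d\tau$ is slowly varying, so the mass of $\varrho_{1/T}$ outside $[2T/3,T]$ tends to zero. This interval occupies at most one third of any $[0,s/\mu]$. Hence $I\geq2s/3-o(1)$.

\begin{remark}\rm
Theorems~\ref{T1}, \ref{T2} and Corollary~\ref{C1} also hold for the class of game value maps with the dynamic programming principle studied in \cite{Kh20}. Our sufficiency proofs use only the properties of such maps, and the games we construct yield such maps. These games have two active players and large state spaces. We do not claim necessity within narrower classes, such as control problems or finite-dimensional differential games.
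\end{remark}

\section{Proof of Theorems \ref{T1}--\ref{T3}}

\subsection{Auxiliary statements}

The first lemma is the usual pair of optimality inequalities; see \cite{Kh15,KhSb}.

\begin{lemma}\label{L1}
In any game, let $c'_T[\alpha]$ be the payoff $c_T[\alpha]$ with $\Vp$ replaced by $\Vm$. Then
$$\valm\big[c'_T[\alpha]\big]\leq\Vm[\alpha]\leq\Vp[\alpha]\leq\valp\big[c_T[\alpha]\big].$$
In a game with saddle point these four functions coincide.
\end{lemma}
\pf By $(\omega)$, some $A'\in\mA$ satisfies $c[S_T\alpha](z'')\geq\Vm[S_T\alpha](z''(0))-\eps$ for all $z''\in A'$. For $A\in\mA$ and $z=z'\diamond_Tz''\in A\diamond_TA'$, we get $c[\alpha](z)\geq c'_T[\alpha](z')-\eps$. With $(\diamond)$, this proves the first inequality. The third is symmetric, and the second follows from $(s)$. In a game with saddle point, $c'_T[\alpha]=c_T[\alpha]$ and the outer terms agree. \bo

Call $D:\LL\times\LL\to\mathbb{R}$ a \emph{gauge} if, for all weights $\alpha,\beta,\eta$:
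\begin{description}
\item[(D1)] $D(\alpha,\beta)\leq\int_0^\infty(\alpha-\beta)^+dt$;
\item[(D2)] $D(\alpha,\beta)\leq D(\alpha,\eta)+D(\eta,\beta)$;
\item[(D3)] $(a,b)\mapsto D(a\alpha,b\beta)$ is convex and positively homogeneous on $\Rp^2$;
\item[(D4)] $D(\alpha,\beta)\leq D(S_T\alpha,S_T\beta)$ whenever $\alpha=\beta$ on $[0,T)$.
\end{description}
In a game with saddle point, the formula
\begin{equation}\label{gauge}
D(\alpha,\beta)=\sup_{\omega\in\Omega}\big(V[\alpha](\omega)-V[\beta](\omega)\big)
\end{equation}
defines a gauge. Indeed, (D1) follows from $0\leq g\leq1$, and (D2) is clear. The function in (D3) is a supremum of linear functions. In (D4) we have $c_T[\alpha]\leq c_T[\beta]+D(S_T\alpha,S_T\beta)$, and Lemma~\ref{L1} applies.

The converse is also true. For a gauge $D$, let $\cF_D$ be the set of all $F:\LL\to\mathbb{R}$ such that
$$F(s\alpha)=sF(\alpha),\qquad F(\alpha)-F(\beta)\leq D(\alpha,\beta)\qquad\forall s\geq0,\ \alpha,\beta\in\LL.$$

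\begin{proposition}\label{P1}
For every gauge $D$ there is a game with saddle point in which \eqref{gauge} holds and the functions $\alpha\mapsto V[\alpha](\omega)$, $\omega\in\Omega$, are exactly the elements of $\cF_D$.
\end{proposition}

\begin{proposition}\label{P2}
Let $(\varrho_\lambda)$ and $(\varsigma_\mu)$ be arbitrary, and suppose that $\limsup_{\mu\downarrow0}R_\varkappa(\varsigma_\mu)>0$ for some rate $\varkappa$. Then there is a game with saddle point in which $V[\varrho_\lambda]$ has a uniform limit $V_*$ and $\limsup_{\mu\downarrow0}V[\varsigma_\mu](\omega)>V_*(\omega)$ for some state $\omega$.
\end{proposition}

These propositions are proved in Sections~\ref{S1} and~\ref{S2}.

Given a game and a function $V_*:\Omega\to[0,1]$, put
$$E(\sigma)=\max\big\{\|\Vm[\sigma]-V_*\|_\infty,\ \|\Vp[\sigma]-V_*\|_\infty\big\}.$$
Clearly, $|E(\sigma)-E(\sigma')|\leq\|\sigma-\sigma'\|$.

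\begin{lemma}\label{L2}
In any game, if $\varrho,\varrho',\sigma$ are densities, $T>0$, and $\varrho=\varrho\diamond_T\varrho'$, then
$$E(\varrho\diamond_T\sigma)\leq E(\varrho)+3E(\varrho')+\gap(\varrho,T)+\bar\varrho(T)E(\sigma).$$
\end{lemma}
\pf Put $c=c_T[\varrho]$. We have $|c-c'_T[\varrho]|\leq2E(\varrho')$. So Lemma~\ref{L1} gives $\valm[c]\leq\Vm[\varrho]+2E(\varrho')$ and $\valp[c]\geq\Vp[\varrho]$. Hence both $\valm[c]$ and $\valp[c]$ are within $E(\varrho)+2E(\varrho')+\gap(\varrho,T)$ of $V_*$. The payoffs $c'_T[\varrho\diamond_T\sigma]$ and $c_T[\varrho\diamond_T\sigma]$ differ from $c$ by at most $\bar\varrho(T)\big(E(\sigma)+E(\varrho')\big)$. Now apply Lemma~\ref{L1} to $\varrho\diamond_T\sigma$. \bo

\begin{lemma}\label{L3}
Let $(\varrho_\lambda)$ be patient. Mark some pieces of a splice $\xi$, and let $m$ be the integral of $\xi$ over them. Obtain a splice $\xi^\lambda$ by replacing each maximal run of marked pieces with one piece of parameter $\lambda$ on the same interval. Then $\limsup_{\lambda\downarrow0}\|\xi-\xi^\lambda\|\leq2m$.
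\end{lemma}
\pf Replace the runs one at a time, starting with the last. When we come to a run $[a,b)$, the current splice still equals $\xi$ on $[0,b)$. If $b<\infty$, then by \eqref{swap} with $T=b$ the replacement moves it by at most $2\int_a^b\xi\,dt+2\int_0^{b-a}\varrho_\lambda\,dt$. If $b=\infty$, it moves by at most $2\int_a^\infty\xi\,dt$. Add these bounds and let $\lambda\downarrow0$. \bo

\subsection{Proof of Theorem \ref{T1}}

Assume \eqref{hyp}, and let $D$ be the gauge \eqref{gauge}. The inequality $D(\alpha,\beta)\leq c$ holds for all initial comparisons $\alpha\preceq_c\beta$. By (D2)--(D4), the three rules preserve it. Thus $D\leq D_\varkappa$, and
\begin{equation}\label{pre}
\|V[\varsigma]-V[\varrho_\lambda]\|_\infty\leq\max\{D_\varkappa(\varsigma,\varrho_\lambda),D_\varkappa(\varrho_\lambda,\varsigma)\}.
\end{equation}
Letting $\lambda\downarrow0$ gives \eqref{concl}.

The function $D_\varkappa$ is itself a gauge. It is nonnegative and satisfies (D1), and the three rules give (D2)--(D4). (For homogeneity, apply the second rule with the factors $s$ and $1/s$.) Take the game given by Proposition~\ref{P1} for $D_\varkappa$. In it, $\|V[\varrho_\lambda]-V[\varrho_{\lambda'}]\|_\infty\leq\varkappa(\lambda)+\varkappa(\lambda')$. So a uniform limit $V_*$ exists and satisfies \eqref{hyp}. In this game \eqref{pre} is an equality, and therefore so is \eqref{concl}.

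In the last assertion, necessity follows from this game. For sufficiency, apply \eqref{concl} with $\varkappa(\lambda)=\|V[\varrho_\lambda]-V_*\|_\infty$. \bo

\subsection{Proof of Theorem \ref{T2}}

By Proposition~\ref{P2}, (i) implies (ii).

\emph{(ii) implies (i).} Take a game with saddle point in which $E(\varrho_\lambda)\to0$. By shift-stability,
$$\varkappa(\lambda)=E(\varrho_\lambda)+\sup_{T>0}\inf_{\lambda'>0}\big(\|\varrho_\lambda-\varrho_\lambda\diamond_T\varrho_{\lambda'}\|+3E(\varrho_{\lambda'})\big)$$
is a rate. Apply Lemma~\ref{L2} to $\varrho=\varrho_\lambda\diamond_T\varrho_{\lambda'}$ and take the infimum over $\lambda'$. This gives $E(\varrho_\lambda\diamond_T\sigma)\leq\varkappa(\lambda)+E(\sigma)$ for all $T>0$ and all $\sigma$.

A splice with $n\geq2$ pieces has the form $\varrho_{\lambda_1}\diamond_{t_2}\xi'$, where $\xi'$ is a splice with parameters $\lambda_2,\dots,\lambda_n$. By induction, $E(\xi)\leq\sum_i\varkappa(\lambda_i)$ for every splice. Hence $E(\varsigma_\mu)\leq R_\varkappa(\varsigma_\mu)\to0$.

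\emph{(ii) implies (iii).} If (iii) fails, there are $\eps>0$ and $\mu_N\to0$ with $\dist(\varsigma_{\mu_N},\Sigma_{2N+1})>\eps$. Choose $T_N$ with $\bar\varsigma_{\mu_N}(T_N)\leq1/N$. By patience,
$$\varkappa(\lambda)=\sup_{N\geq1}\min\Big\{\frac1N,\ N\int_0^{T_N}\varrho_\lambda\,dt\Big\}$$
is a rate. By (ii), there are splices $\xi_N$ with $\delta_N=\|\varsigma_{\mu_N}-\xi_N\|+\sum_i\varkappa(\lambda_i)\to0$.

Take $N$ with $\delta_N\leq1$, and mark the pieces of $\xi_N$ with $\varkappa(\lambda_i)<1/N$. At most $N$ pieces are unmarked. A marked piece satisfies $\int_0^{T_N}\varrho_{\lambda_i}dt\leq\varkappa(\lambda_i)/N$. So the marked pieces have total mass at most $1/N+\bar\xi_N(T_N)\leq2/N+\delta_N$. Lemma~\ref{L3} yields $\dist(\varsigma_{\mu_N},\Sigma_{2N+1})\leq4/N+3\delta_N$, which is a contradiction for large $N$.

\emph{(iii) implies (ii).} Fix $\varkappa$ and $\eps>0$. Choose $N$ such that, for all small $\mu$, some $\xi\in\Sigma_N$ has $\|\varsigma_\mu-\xi\|<\eps$. Choose $\lambda_0$ with $N\varkappa(\lambda)<\eps$ for $\lambda<\lambda_0$. By \eqref{proper}, choose $T$ with $N\bar\varrho_\lambda(T)<\eps$ for $\lambda\geq\lambda_0$.

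Mark the pieces of $\xi$ with $\lambda_i\geq\lambda_0$. Outside the intervals $[t_i,t_i+T]$ they have mass less than $\eps$. So their total mass is at most $2\eps+N\sup_s\int_s^{s+T}\varsigma_\mu\,dt$, which is less than $3\eps$ for small $\mu$. Lemma~\ref{L3} gives a splice in $\Sigma_N$, within $6\eps$ of $\xi$, whose parameters are all below $\lambda_0$. Thus $R_\varkappa(\varsigma_\mu)\leq8\eps$. \bo

\subsection{Proof of Theorem \ref{T3}}

(a) We claim that for each $r\in(0,1)$ there is a rate $\varkappa_r$ such that, for all densities $\sigma$,
\begin{equation}\label{step}
E\big(\varrho_\lambda\diamond_{q[\varrho_\lambda](r)}\sigma\big)\leq\varkappa_r(\lambda)+(1-r)E(\sigma).
\end{equation}
For small $r$ this is Lemma~\ref{L2} with $\varrho'=\varrho_{\nu(\lambda,r)}$. If the claim holds for $r$ and $r'$, it holds for $r''=1-(1-r)(1-r')$. Indeed, with $\nu=\nu(\lambda,r)\to0$,
$$\varrho_\lambda\diamond_{q[\varrho_\lambda](r'')}\sigma=\varrho_\lambda\diamond_{q[\varrho_\lambda](r)}\big(\varrho_\nu\diamond_{q[\varrho_\nu](r')}\sigma\big).$$
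So the claim holds for all $r$.

Let $\ell=\limsup_{\mu\downarrow0}E(\varpi_\mu)$, and choose $\mu_k\downarrow0$ with $E(\varpi_{\mu_k})\to\ell$. Fix $\eps\in(0,1/2)$. After passing to a subsequence, flatness in the mean gives $s\in(0,1)$ and $\lambda_k\to0$ with $I(\varrho_{\lambda_k},\mu_k,s)\leq\eps s$. The mass of $\varrho_{\lambda_k}$ on $[0,s/\mu_k]$ exceeds $s/2$. Hence $T_k=q[\varrho_{\lambda_k}](s/2)\leq s/\mu_k$.

We have $\varpi_{\mu_k}=\varpi_{\mu_k}\diamond_{T_k}\varpi_{\mu'_k}$, where $\mu'_k=\mu_k/(1-\mu_kT_k)\to0$. By \eqref{swap} and \eqref{step},
$$E(\varpi_{\mu_k})\leq2\eps s+E\big(\varrho_{\lambda_k}\diamond_{T_k}\varpi_{\mu'_k}\big)\leq2\eps s+\varkappa_{s/2}(\lambda_k)+(1-s/2)E(\varpi_{\mu'_k}).$$
Thus $\ell\leq2\eps s+(1-s/2)\ell$, that is, $\ell\leq4\eps$. So $\ell=0$.

(b) There are $\mu_k\downarrow0$ and $\eps\in(0,1/4)$ such that
\begin{equation}\label{nonflat}
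\liminf_{k\to\infty,\ \lambda\downarrow0}I(\varrho_\lambda,\mu_k,s)>2\eps s\qquad\forall s\in(0,1).
\end{equation}
Passing to a subsequence, assume $\mu_{k+1}\leq\mu_k/4$. Then $|\varpi_{\mu_j/2}(t)-\mu_k|\geq\mu_k/2$ for all $j,k,t$. So we may add the densities $\varpi_{\mu_j/2}$ to the family without losing patience or \eqref{nonflat}. Formally, we give $\varpi_{\mu_j/2}$ the parameter $1/(2j-1)$ and move $\varrho_{1/j}$ to the parameter $1/(2j)$. From now on $(\varrho_\lambda)$ is the enlarged family. Put
$$\varkappa(\lambda)=\sup\{s\in[0,1]:\ I(\varrho_\lambda,\mu_k,s)\leq\eps s\ \text{ for some }k\}.$$

This is a rate. Otherwise there are $\lambda_j\to0$, $k_j$, and $s_j\to s_*>0$ with $I(\varrho_{\lambda_j},\mu_{k_j},s_j)\leq\eps s_j$. If $k_j$ has a constant subsequence, then by patience the left side tends to $s_*$ along it, which is impossible. If $k_j\to\infty$, we contradict \eqref{nonflat} with $s=s_*/2$.

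Put $a=\eps/8$. We show that $R_\varkappa(\varpi_\mu)\geq a^2$ for each $\mu=\mu_k$. It suffices to consider splices $\xi$ with $\|\xi-\varpi_\mu\|\leq a^2$. Let $s_i/\mu$ be the length of $J_i=[t_i,t_{i+1})\cap[0,a/\mu)$, so that $\sum_is_i=a$. The mass of $\xi$ on $[0,a/\mu)$ is at most $a+a^2$. On a nonempty $J_i$ we therefore have $\varrho_{\lambda_i}(t-t_i)=\xi(t)/\bar\xi(t_i)$ with $\bar\xi(t_i)\geq1-a-a^2$. It follows that
$$\sum_iI(\varrho_{\lambda_i},\mu,s_i)\leq a^2+\frac{(a+a^2)^2}{1-a-a^2}\leq4a^2=\frac{\eps a}{2}.$$
Hence the numbers $s_i$ with $I(\varrho_{\lambda_i},\mu,s_i)>\eps s_i$ add up to at most $a/2$. All others satisfy $s_i\leq\varkappa(\lambda_i)$. So $\sum_i\varkappa(\lambda_i)\geq a/2\geq a^2$, as required.

Proposition~\ref{P2} now gives a game in which $V[\varrho_\lambda]\to V_*$ uniformly and $\limsup_{\mu\downarrow0}V[\varpi_\mu](\omega)>V_*(\omega)$ for some $\omega$. By the enlargement, $V[\varpi_{\mu_j/2}](\omega)\to V_*(\omega)$. So $V[\varpi_\mu](\omega)$ has no limit. \bo

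\section{Proof of Proposition \ref{P1}}\label{S1}

Write $\cF=\cF_D$. By (D1), $0\leq F(\alpha)\leq\|\alpha\|$ for all $F\in\cF$. Thus $\cF$ is convex, and it is compact in the topology of pointwise convergence. Let $U$ be the set of elements of $L_\infty(\Rp)$ with values in $[0,1]$. It is convex and weak$^*$ compact.

\medskip\noindent\textbf{Step 1.} \emph{For all $\alpha,\beta\in\LL$,}
\begin{equation}\label{dual}
D(\alpha,\beta)=\max_{F\in\cF}\big(F(\alpha)-F(\beta)\big).
\end{equation}
Let $-y$ be a subgradient at $b=1$ of the finite convex function $b\mapsto D(\alpha,b\beta)$. Following the extension formula in the proof of \cite[Theorem 3.10]{AGH}, put
$$F(\eta)=\inf_{b\geq0}\big(D(\eta,b\beta)+by\big).$$
By the choice of $y$, $F(\alpha)=D(\alpha,\beta)+y$. By (D2), $F(\eta)\leq D(\eta,\eta')+F(\eta')$. Taking $\eta=\alpha$ shows that $F$ is finite everywhere. By (D3), $F(s\eta)=sF(\eta)$ for $s>0$, and hence $F(0)=0$. So $F\in\cF$. Finally, $F(\beta)\leq D(\beta,\beta)+y\leq y$. This proves \eqref{dual}.

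\medskip\noindent\textbf{Step 2.} \emph{For all $F\in\cF$, $\alpha,\beta\in\LL$ and $T>0$, there are $\gamma\in U$ and $G\in\cF$ with}
\begin{equation}\label{viab}
\int_0^T\alpha\gamma\,dt+G(S_T\alpha)\geq F(\alpha),\qquad\int_0^T\beta\gamma\,dt+G(S_T\beta)\leq F(\beta).
\end{equation}
As $(\gamma,G)$ ranges over $U\times\cF$, the pair of left sides ranges over a convex compact subset of $\mathbb{R}^2$. Suppose this set misses the closed quadrant $\{(x,y):x\geq F(\alpha),\ y\leq F(\beta)\}$. Then a functional $ax-by$ strictly separates the two sets and is bounded below on the quadrant, so $a,b\geq0$. Maximizing over $\gamma$ and $G$, and using \eqref{dual}, we get
$$\int_0^T(a\alpha-b\beta)^+dt+D(aS_T\alpha,bS_T\beta)<aF(\alpha)-bF(\beta)\leq D(a\alpha,b\beta).$$
Let $\eta$ equal $b\beta$ on $[0,T)$ and $a\alpha$ on $[T,\infty)$. By (D1) and (D4), the left side is at least $D(a\alpha,\eta)+D(\eta,b\beta)$. This contradicts (D2).

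\medskip\noindent\textbf{Step 3.} \emph{In Step 2, one function $\gamma$ can serve all $T>0$.}

Let $U_T$ be the set of $\gamma\in U$ for which \eqref{viab} holds with some $G\in\cF$. It is the projection of a closed subset of $U\times\cF$, so it is compact. Given $T_1<\dots<T_n$, apply Step 2 to $(F,\alpha,\beta,T_1)$ to obtain $(\gamma_1,G_1)$. Then apply it to $(G_1,S_{T_1}\alpha,S_{T_1}\beta,T_2-T_1)$, and so on. Placing the functions $\gamma_i$ one after another gives an element of $U_{T_1}\cap\dots\cap U_{T_n}$. By compactness, $\bigcap_{T>0}U_T\neq\varnothing$.

\medskip\noindent\textbf{Step 4.} \emph{The dynamic system.}

Put $\Omega=\cF\times[0,1]$ and $g(F,x)=x$. Let $\KK$ consist of all maps $z(t)=(F_t,\gamma(t))$ with $\gamma$ Borel. No regularity of $t\mapsto F_t$ is required. For $\alpha,\beta\in\LL$, define
\begin{align*}
A_\alpha&=\Big\{z\in\KK:\ \int_0^T\alpha\gamma\,dt+F_T(S_T\alpha)\geq F_0(\alpha)\quad\forall T>0\Big\},\\
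B_\beta&=\Big\{z\in\KK:\ \int_0^T\beta\gamma\,dt+F_T(S_T\beta)\leq F_0(\beta)\quad\forall T>0\Big\}.
\end{align*}
These sets play the role of the stable bridges of \cite{KS}. In Step 3 we may take a Borel representative of $\gamma$ with any prescribed value at $0$. Therefore
\begin{equation}\label{meet}
A_\alpha\cap B_\beta\cap\Gamma(\omega)\neq\varnothing\qquad\forall\alpha,\beta\in\LL,\ \omega\in\Omega.
\end{equation}

\medskip\noindent\textbf{Step 5.} \emph{The families of strategies.}

For $C\subset\KK$, $z\in C$ and $\tau>0$, call $C'\subset\KK$ a \emph{continuation} for $(C,z,\tau)$ if $z\diamond_\tau z'\in C$ for all $z'\in C'\cap\Gamma(z(\tau))$. Call a family $\mC$ \emph{continuable} if it contains a continuation for each such triple with $C\in\mC$. The family $\{A_\alpha\}$ is continuable, since $A_{S_\tau\alpha}$ is a continuation for $(A_\alpha,z,\tau)$. The same holds for $\{B_\beta\}$.

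Let $\mC^\perp$ be the family of all $A\subset\KK$ that meet $C\cap\Gamma(\omega)$ for all $C\in\mC$ and $\omega\in\Omega$. It is closed under gluing. If $\mC$ is continuable, then $\mC^\perp$ is also closed under concatenation. Indeed, let $A^1,A^2\in\mC^\perp$ and $C\in\mC$. Choose $z^1\in A^1\cap C\cap\Gamma(\omega)$, then a continuation $C'\in\mC$ for $(C,z^1,\tau)$, and then $z^2\in A^2\cap C'\cap\Gamma(z^1(\tau))$. The process $z^1\diamond_\tau z^2$ lies in $(A^1\diamond_\tau A^2)\cap C\cap\Gamma(\omega)$.

Let $\mB$ be the smallest family that contains all $B_\beta$ and is closed under gluing and concatenation. We claim that $\mB$ is continuable. By minimality, it suffices to check that the property of always having a continuation in $\mB$ survives both operations. For a gluing of sets $B^\omega$, use a continuation for $(B^{z(0)},z,\tau)$. For $B^1\diamond_sB^2$ and $z=z^1\diamond_sz^2$, use:
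\begin{itemize}
\item if $\tau<s$, the set $C'\diamond_{s-\tau}B^2$, where $C'\in\mB$ is a continuation for $(B^1,z^1,\tau)$;
\item if $\tau=s$, the set $B^2$;
\item if $\tau>s$, a continuation for $(B^2,z^2,\tau-s)$.
\end{itemize}

Put $\mA=\mB^\perp$. Then $(\omega)$, $(\diamond)$ and $(s)$ hold. The family $\{A_\alpha\}^\perp$ is closed under both operations, and by \eqref{meet} it contains all $B_\beta$. So it contains $\mB$. This means that $A_\alpha\in\mA$ for all $\alpha$. In particular $\mA$ is nonempty, and $(p)$ follows from $(s)$.

\medskip\noindent\textbf{Step 6.} \emph{The values.}

Let $\omega=(F,x)$. Letting $T\to\infty$ in the definitions of $A_\alpha$ and $B_\alpha$, we see that $c[\alpha]\geq F(\alpha)$ on $A_\alpha\cap\Gamma(\omega)$ and $c[\alpha]\leq F(\alpha)$ on $B_\alpha\cap\Gamma(\omega)$. Hence
$$F(\alpha)\leq\Vm[\alpha](\omega)\leq\Vp[\alpha](\omega)\leq F(\alpha).$$
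It follows that $c_T[\alpha](z)=\int_0^T\alpha\gamma\,dt+F_T(S_T\alpha)$. The same two strategies show that both values of this payoff at $\omega$ equal $F(\alpha)$. So we have a game with saddle point, and \eqref{gauge} is \eqref{dual}. \bo

\section{Proof of Proposition \ref{P2}}\label{S2}

We construct a function $\Phi$ that vanishes in the limit along $\varrho_\lambda$ but not along $\varsigma_\mu$. We then turn it into the value at one state by means of a logistic function. Masses of tails will be squared. This leaves the margin needed to verify (D4).

\medskip\noindent\textbf{Step 1.} \emph{A metric on densities.}

Let $P\sigma=2\sigma\bar\sigma$. This is the density of the minimum of two independent variables with density $\sigma$. Its mass on $[T,\infty)$ is $\bar\sigma(T)^2$, and $P(\varrho\diamond_T\sigma)=P\varrho\diamond_TP\sigma$. Put $d(\sigma,\sigma')=\|P\sigma-P\sigma'\|\leq2$. With \eqref{swap}, we obtain
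\begin{gather}
d(\varrho\diamond_T\sigma,\varrho\diamond_T\sigma')=\bar\varrho(T)^2d(\sigma,\sigma'),\label{d1}\\
d(\sigma\diamond_T\varrho,\sigma'\diamond_T\varrho)\leq d(\sigma,\sigma'),\qquad|\bar\sigma(T)^2-\bar\sigma'(T)^2|\leq d(\sigma,\sigma').\label{d2}
\end{gather}
We also have
\begin{equation}\label{d3}
d(\sigma,\sigma')\leq2\|\sigma-\sigma'\|,\qquad\|\sigma-\sigma'\|\leq6\,d(\sigma,\sigma')^{1/4}.
\end{equation}
The first inequality holds because the product densities are at distance at most $2\|\sigma-\sigma'\|$, and passing to images does not increase this distance.

For the second, write $d=d(\sigma,\sigma')$. By \eqref{d2}, $|\bar\sigma-\bar\sigma'|\leq\sqrt d$. The identity $2\bar\sigma(\sigma-\sigma')=P\sigma-P\sigma'+2\sigma'(\bar\sigma'-\bar\sigma)$ then gives $\int_0^\infty\bar\sigma|\sigma-\sigma'|\,dt\leq d/2+\sqrt d\leq2\sqrt d$. For $a>0$, the set $\{\bar\sigma\leq a\}$ has $\sigma$-mass at most $a$. So $\|\sigma-\sigma'\|=2\int_0^\infty(\sigma-\sigma')^+dt\leq2a+4\sqrt d/a$. Let $a\to d^{1/4}$.

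\medskip\noindent\textbf{Step 2.} \emph{A separating function.}

Let $\cH$ be the set of real functions $\varphi$ on densities such that, for all $\sigma,\sigma'$, $T\geq0$ and $\lambda>0$,
\begin{equation}\label{H}
|\varphi(\sigma)-\varphi(\sigma')|\leq d(\sigma,\sigma'),\qquad
\varphi(\sigma\diamond_T\varrho_\lambda)\leq\varphi(\sigma)+\bar\sigma(T)^2\varkappa(\lambda).
\end{equation}
The set $\cH$ contains the constants and is closed under adding them. If $\varphi\in\cH$ and $\bar\varrho(\tau)>0$, then
\begin{equation}\label{resc}
\sigma\mapsto\bar\varrho(\tau)^{-2}\varphi(\varrho\diamond_\tau\sigma)\quad\text{belongs to }\cH.
\end{equation}
This follows from \eqref{d1} and the identity $\varrho\diamond_\tau(\sigma\diamond_T\varrho_\lambda)=(\varrho\diamond_\tau\sigma)\diamond_{\tau+T}\varrho_\lambda$.

Fix $\theta\in(0,1/2)$ with $10\sqrt\theta<\limsup_{\mu\downarrow0}R_\varkappa(\varsigma_\mu)$. Taking the infimum over all splices, put
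$$\Phi(\sigma)=\min\Big\{\theta,\ \inf_\xi\Big[d(\sigma,\xi)+\sum_i\big(\bar\xi(t_i)^2-\theta\big)^+\varkappa(\lambda_i)\Big]\Big\}.$$
We check that $\Phi\in\cH$. The first inequality in \eqref{H} is clear, and so is the second when $\Phi(\sigma)=\theta$. Otherwise, take any $\xi$ for which the square bracket is less than $\theta$. The density $\xi\diamond_T\varrho_\lambda$ is a splice. It keeps the pieces of $\xi$ with $t_i<T$, with the same $\bar\xi(t_i)$, and has one new piece starting at $T$. By \eqref{d2},
$$d(\sigma\diamond_T\varrho_\lambda,\xi\diamond_T\varrho_\lambda)\leq d(\sigma,\xi),\qquad\big(\bar\xi(T)^2-\theta\big)^+\leq\bar\sigma(T)^2.$$
Taking the infimum over these $\xi$ gives the second inequality in \eqref{H}.

Suppose that $\Phi(\sigma)<\theta^2$, and take $\xi$ for which the bracket is less than $\theta^2$. By \eqref{d3}, $\|\sigma-\xi\|\leq6\sqrt\theta$. The indices with $\bar\xi(t_i)^2\geq2\theta$ form a nonempty initial segment, and the sum of $\varkappa(\lambda_i)$ over them is less than $\theta$. Drop the other pieces and extend the last remaining one to infinity. This moves $\xi$ by at most $2\sqrt{2\theta}$. So $R_\varkappa(\sigma)\leq6\sqrt\theta+2\sqrt{2\theta}+\theta\leq10\sqrt\theta$.

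By the choice of $\theta$, and since $0\leq\Phi(\varrho_\lambda)\leq\varkappa(\lambda)$, we conclude that
\begin{equation}\label{sep}
\lim_{\lambda\downarrow0}\Phi(\varrho_\lambda)=0,\qquad\limsup_{\mu\downarrow0}\Phi(\varsigma_\mu)\geq\theta^2.
\end{equation}

\medskip\noindent\textbf{Step 3.} \emph{Definition of the gauge, and properties (D1)--(D3).}

Let $L(u)=1/(1+e^{-u/40})$. This function is increasing and $1$-Lipschitz, and
\begin{equation}\label{logit}
L(u)-L(v)=\big(e^{(u-v)/40}-1\big)L(v)\big(1-L(u)\big).
\end{equation}
For $\varphi\in\cH$, put $F_\varphi(0)=0$ and $F_\varphi(\alpha)=\|\alpha\|\,L\big(\varphi(\alpha/\|\alpha\|)\big)$ for $\alpha\neq0$. Define
$$D(\alpha,\beta)=\sup_{\varphi\in\cH}\big(F_\varphi(\alpha)-F_\varphi(\beta)\big).$$
This function is finite, and (D2) and (D3) are immediate.

Let $\sigma,\sigma'$ be densities with $\|\sigma-\sigma'\|\leq2h$, where $0\leq h\leq1$. Put $X=F_\varphi(\sigma)$ and $X'=F_\varphi(\sigma')$. By \eqref{d3}, $|\varphi(\sigma)-\varphi(\sigma')|\leq4h$. Also $e^{h/10}-1\leq h/9$. Applying \eqref{logit} with $u\geq v$, we get
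\begin{equation}\label{near}
|X-X'|\leq\frac h9\min\{X,1-X\}.
\end{equation}

Now let $\alpha\leq\alpha'$ be nonzero weights with norms $M\leq M'$. Their normalizations satisfy \eqref{near} with $h=(M'-M)/M'$. Hence
$$F_\varphi(\alpha')-F_\varphi(\alpha)=(M'-M)X+M'(X'-X)\in[0,M'-M].$$
The same bounds are clear for $\alpha=0$. For arbitrary weights it follows that
$$F_\varphi(\alpha)-F_\varphi(\beta)\leq F_\varphi(\max\{\alpha,\beta\})-F_\varphi(\beta)\leq\int_0^\infty(\alpha-\beta)^+dt.$$
This proves (D1).

\medskip\noindent\textbf{Step 4.} \emph{Property (D4).}

Let $\alpha=\beta$ on $[0,T)$. By (D1) and (D2), $D$ is continuous on $\LL\times\LL$. So we may assume that $S_T\alpha=m\sigma$ and $S_T\beta=m'\sigma'$, where $\sigma,\sigma'$ are densities and $m\neq m'$ are positive. Put $M=\|\alpha\|$, $M'=\|\beta\|$, $\varrho=\alpha/M$, and $p=\bar\varrho(T)=m/M\in(0,1]$. Note that $M-M'=m-m'$ and $\varrho=\varrho\diamond_T\sigma$.

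Fix $\varphi\in\cH$ and put
$$X_1=F_\varphi(\varrho),\qquad X=F_\varphi(\varrho\diamond_T\sigma'),\qquad X'=F_\varphi(\beta/M'),$$
$$y=X+\frac{M'(X-X')}{m-m'},\qquad x=y+\frac{X_1-X}{p}.$$
These numbers are chosen so that
\begin{equation}\label{split}
F_\varphi(\alpha)-F_\varphi(\beta)=MX_1-M'X'=mx-m'y.
\end{equation}
The densities $\varrho\diamond_T\sigma'$ and $\beta/M'$ are at distance $2(1-p)|m-m'|/M'$. So \eqref{near} gives
\begin{equation}\label{y}
|y-X|\leq\frac{1-p}{9}\min\{X,1-X\}.
\end{equation}
In particular, $y\in(0,1)$.

It suffices to find $\psi\in\cH$ with $F_\psi(\sigma')=y$ and $F_\psi(\sigma)\geq x$. For then \eqref{split} is at most $F_\psi(m\sigma)-F_\psi(m'\sigma')\leq D(S_T\alpha,S_T\beta)$.

If $X_1\leq X$, then $x\leq y$, and a constant $\psi$ will do. Let $X_1>X$. Define $\psi$ as $p^{-2}\varphi(\varrho\diamond_T\cdot)$ plus the constant that makes $F_\psi(\sigma')=y$. By \eqref{resc}, $\psi\in\cH$. Put $\delta=(\psi(\sigma)-\psi(\sigma'))/40\in(0,1/20]$ and $K=e^\delta-1\leq1/9$. By \eqref{logit} and the convexity of the exponential,
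\begin{equation}\label{xy}
x-y=\frac{e^{p^2\delta}-1}{p}\,X(1-X_1)\leq pKX(1-X_1).
\end{equation}
In particular, $x-y\leq\frac19(1-X_1)$, and so $1-X=1-X_1+p(x-y)\leq\frac{10}9(1-X_1)$. With \eqref{y}, this yields
$$x-X_1=(y-X)+(1-p)(x-y)\leq\Big(\frac{10}{81}+\frac19\Big)(1-p)(1-X_1)\leq\frac{1-p}2(1-X_1).$$
Thus $1-x\geq\frac{1+p}2(1-X_1)$. By \eqref{y}, also $y\geq\frac{1+p}2X$. Since $\big(\frac{1+p}2\big)^2\geq p$, inequality \eqref{xy} gives
$$x-y\leq Ky(1-x).$$
On the other hand, by \eqref{logit}, $x^*=F_\psi(\sigma)$ satisfies $x^*-y=Ky(1-x^*)$. Subtracting, we get $(1+Ky)(x-x^*)\leq0$. So $x\leq F_\psi(\sigma)$, and (D4) is proved.

\medskip\noindent\textbf{Step 5.} \emph{The game.}

Take the game given by Proposition~\ref{P1} for $D$. By \eqref{H} with $T=0$, we have $\varphi(\varrho_\lambda)-\varphi(\varrho_{\lambda'})\leq\varkappa(\lambda)$ for all $\varphi\in\cH$. Hence $D(\varrho_\lambda,\varrho_{\lambda'})\leq\varkappa(\lambda)$, and $V[\varrho_\lambda]$ has a uniform limit $V_*$.

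Since $F_\Phi\in\cF_D$, there is a state $\omega$ with $V[\sigma](\omega)=L(\Phi(\sigma))$ for all densities $\sigma$. By \eqref{sep},
$$V_*(\omega)=L(0)<L(\theta^2)\leq\limsup_{\mu\downarrow0}V[\varsigma_\mu](\omega).$$
\bo

\begin{thebibliography}{99}

\bibitem{AGH} M.~Akian, S.~Gaubert, and A.~Hochart, {\em Minimax representation of nonexpansive functions and application to zero-sum recursive games}, J. Convex Anal., 25 (2018), pp.~225--240.

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie, and J.~L.~Teugels, {\em Regular Variation}, Cambridge University Press, 1987.

\bibitem{Ev} L.~C.~Evans, {\em Some min-max methods for the Hamilton--Jacobi equation}, Indiana Univ. Math. J., 33 (1984), pp.~31--50.

\bibitem{Kh15} D.~V.~Khlopin, {\em On asymptotic value for dynamic games with saddle point}, arXiv:1501.06933 (2015).

\bibitem{KhSb} D.~V.~Khlopin, {\em A uniform Tauberian theorem in dynamic games}, Sb. Math., 209 (2018), pp.~122--144.

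\bibitem{KhDGA} D.~V.~Khlopin, {\em Tauberian theorem for value functions}, Dyn. Games Appl., 8 (2018), pp.~401--422.

\bibitem{Kh20} D.~V.~Khlopin, {\em Asymptotics of values in dynamic games on large intervals}, St. Petersburg Math. J., 31 (2020), pp.~157--179. Numbering as in arXiv:1706.08150.

\bibitem{Kol} V.~N.~Kolokoltsov, {\em On linear, additive, and homogeneous operators in idempotent analysis}, in Idempotent Analysis, Adv. Soviet Math., 13, Amer. Math. Soc., 1992, pp.~87--101.

\bibitem{KS} N.~N.~Krasovskii and A.~I.~Subbotin, {\em Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{LS} E.~Lehrer and S.~Sorin, {\em A uniform Tauberian theorem in dynamic programming}, Math. Oper. Res., 17 (1992), pp.~303--307.

\bibitem{MS} D.~Monderer and S.~Sorin, {\em Asymptotic properties in dynamic programming}, Int. J. Game Theory, 22 (1993), pp.~1--11.

\bibitem{OV} M.~Oliu-Barton and G.~Vigeral, {\em A uniform Tauberian theorem in optimal control}, in Advances in Dynamic Games, Birkh\"auser, 2013, pp.~199--215.

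\bibitem{Ren} J.~Renault, {\em General limit value in dynamic programming}, arXiv:1301.0451 (2013).

\bibitem{Vig} G.~Vigeral, {\em A zero-sum stochastic game with compact action sets and no asymptotic value}, Dyn. Games Appl., 3 (2013), pp.~172--186.

\bibitem{Z16} B.~Ziliotto, {\em A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games}, Math. Oper. Res., 41 (2016), pp.~1522--1534.

\bibitem{Z18} B.~Ziliotto, {\em Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games}, Games Econom. Behav., 108 (2018), pp.~486--503. Numbering as in arXiv:1609.02175.

\end{thebibliography}
\end{document}
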